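# A One-Pass Tableau for the Realizability of Full LTL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present a tree-shaped, one-pass tableau that decides the realizability of every LTL specification, with or without bounded temporal operators. Hermo, Lucio and Sánchez introduced realizability tableaux for a safety fragment and left richer fragments open. The obstacle is that loops which are correct one at a time can combine into a play that violates an eventuality.

We overcome it with a loop rule that inspects a single branch and compares formulas by subsumption. It uses no automaton, and testing it is in coNP. A successful tableau, with its back edges, is itself a correct system.

The rule can close branches without unfolding large bounds. If a bound $N$ occurs only in operators $\Box_{[0,N]}$ of the negation normal form, and there are correct systems of size independent of $N$, then one finite proof works for all large $N$. For plain LTL the tableau has doubly exponential depth and triply exponential size in the worst case. We show that both are unavoidable when systems are produced as trees with back edges.

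## 1 Introduction

Reactive synthesis asks for a system that satisfies a formula of Linear Temporal Logic (LTL) whatever its environment does. Realizability, the question of whether such a system exists, is 2EXPTIME-complete [15]. The standard procedures translate the formula into an automaton and solve a game on it.

Hermo, Lucio and Sánchez [10] proposed a deductive alternative for specifications $\alpha\wedge\Box\psi$, where $\alpha$ is Boolean and $\psi$ has only bounded temporal operators. Their tableau rests on two ideas. Disjunctions about the future are not split, since splitting would force a player to choose too early. A branch succeeds when its label is subsumed by an earlier one, which can happen long before a bound such as $2^{100}$ has been unfolded. They name the extension to richer fragments of LTL as their ultimate aim.

To see the difficulty, let $e$ be an environment variable and $s$ a system variable, and consider

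$$\begin{aligned}
\varphi_1&=\Box(s\to e)\wedge(\Diamond\Box\neg e\vee\Box\Diamond s),\\
\varphi_2&=\Diamond\Box e\vee\Diamond\Box\neg e\vee\Diamond\Box(e\leftrightarrow\bigcirc\neg e).
\end{aligned}$$

The system realizes $\varphi_1$ by copying $e$, but it can never commit to one of the disjuncts. So a branch has no fixed list of eventualities to fulfil.

One might instead accept a branch when its label repeats and the resulting lasso is a model of the specification. This is unsound. The label reached from $\varphi_2$ depends only on the last value of $e$. Among the first three values, either two consecutive ones agree or the three alternate. Hence every branch repeats its label along a lasso that satisfies $\varphi_2$. Yet the environment wins by playing $(e,e,\neg e,\neg e)^\omega$.

A correct rule must therefore ensure that a loop remains good when loops from other branches are inserted into it, without seeing those branches. Our contributions are the following.

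- A loop rule with this property, and a sound, complete and terminating realizability tableau for full LTL (Theorem 1). On safety specifications the rule includes the test used in [10], namely subsumption by an earlier label.
- A proof that the rule is testable in coNP, with bounds written in binary. This gives a complete unrolling of realizability into quantified Boolean formulas of size polynomial in the depth and the specification (Proposition 3).
- For specifications in negation normal form whose parameter occurs only in operators $\Box_{[0,N]}$, a proof that bounded-size proofs exist exactly when bounded-size systems do (Theorem 2).
- Lower bounds that match the depth and size of the tableau, among methods that output trees with back edges (Theorem 3). The worst-case running time is thus one exponential above that of automata methods.

**Related Work.** One-pass tableaux for LTL satisfiability were given in [18,8,16]. Our soundness proof borrows from Reynolds [16] the idea of following a trace through a tree with jumps and selecting the topmost recurring jump. Residuals are the formula progression of [2]. Lemma 2, and the treatment of eventualities from the inside out, are close to the Master Theorem of Esparza, Křetínský and Sickert [4], who use them to construct automata. The depth bound uses a Ramsey theorem of Jecker [12].

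A finite game tree can always be obtained by unfolding a deterministic parity automaton until a state repeats [1]. Finite versions of Muller games are studied in [6]. Safraless methods [14,17,7] and their propositional encodings [5] avoid Safra's construction but start from an automaton for the formula. Tableaux for more expressive logics use an elimination phase on a graph [3] or annotate formulas with names [13]. Large bounds in safety synthesis are treated with timers in [9]. We know of no earlier realizability tableau for full LTL that closes each branch by subsumption tests on that branch alone.

**Outline of the paper.** Section 2 fixes the logic and Section 3 develops residuals. Section 4 defines the tableau and Section 5 gives examples. Section 6 proves correctness, Section 7 studies size, and Section 8 concludes.

## 2 Specifications and Games

Let $\mathcal X$ and $\mathcal Y$ be the finite sets of environment and system variables. A *letter* is a valuation $a=a_e+a_s$ of $\mathcal X\cup\mathcal Y$. A *word* is a finite sequence of letters and a *trace* is an infinite one. We write $\sigma^{<i}$ for the first $i$ letters of $\sigma$, $\sigma^i$ for what remains after them, and $\sigma^{i..j}$ for $\sigma_i\cdots\sigma_{j-1}$. For a word $p$ with $|p|\le i$, the word $p^i$ is empty.

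Specifications are in negation normal form:

$$\varphi::=\mathsf T\mid\mathsf F\mid\ell\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\bigcirc\varphi\mid\Box_I\varphi\mid\Diamond_I\varphi\mid\varphi\,\mathcal U\,\varphi\mid\varphi\,\mathcal R\,\varphi .$$

Here $\ell$ is a literal and $I$ is a nonempty finite interval of natural numbers. The semantics is the usual one, with $\Diamond\beta=\mathsf T\,\mathcal U\,\beta$ and $\Box\beta=\mathsf F\,\mathcal R\,\beta$. We write $\widetilde\varphi$ for the negation normal form of $\neg\varphi$. A subformula $\alpha\,\mathcal U\,\beta$ is an *eventuality*, and $\beta$ is its *goal*.

In each round of the game, the environment chooses $a_e$ and then the system chooses $a_s$. A specification is *realizable* if the system has a strategy all of whose traces satisfy it. A *machine* is a finite-state (Mealy) strategy for the system.

## 3 Residuals and Obligations

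The definitions of this section are relative to a fixed specification $\varphi$.

### 3.1 Atoms and Subsumption

Number the occurrences of $\mathcal U$ in $\varphi$. *Tag* every occurrence of a subformula with the number of the innermost eventuality containing it, or with $0$ if there is none. An eventuality contains itself. Tags do not affect the semantics, but formulas with different tags count as different.

An *atom* is a literal or a formula whose main operator is temporal. Put $I-d=\{m-d: m\in I,\ m\ge d\}$. The set $\mathrm{Clo}(\chi)$ consists of the atoms that are subformulas of $\chi$, together with their *variants*. A variant is obtained by replacing the interval $I$ of the main operator with a nonempty $I-d$, keeping the tag. For an eventuality $\eta$, the set $\mathrm{Clo}(\eta)$ consists exactly of the atoms of $\mathrm{Clo}(\varphi)$ whose tag is that of an eventuality contained in $\eta$.

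A *combination* is a formula built from $\mathrm{Clo}(\varphi)$ with $\wedge,\vee,\mathsf T,\mathsf F$. Following the interval rules of [10], we order atoms with the same tag by

$$\Box_I\beta\preceq\Box_J\beta\ \text{ and }\ \Diamond_J\beta\preceq\Diamond_I\beta\ \text{ if }J\subseteq I,\qquad \Box_I\beta\preceq\Diamond_J\beta\ \text{ if }I\cap J\neq\emptyset .$$

This relation is transitive. An *assignment* is a $\preceq$-upward closed set $S\subseteq\mathrm{Clo}(\varphi)$. We write $S\Vdash\gamma$ if $\gamma$ is propositionally true when exactly the atoms in $S$ are true.

**Definition 1.** A combination $\gamma$ *subsumes* $\gamma'$, written $\gamma\sqsubseteq\gamma'$, if $S\Vdash\gamma$ implies $S\Vdash\gamma'$ for every assignment $S$. We write $\gamma\equiv\gamma'$ for mutual subsumption.

### 3.2 Residuals

The *residual* $\gamma|a$ is what remains to be satisfied after the letter $a$. It commutes with $\wedge$ and $\vee$, fixes $\mathsf T$ and $\mathsf F$, and sends a literal to its truth value in $a$. Moreover,

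$$\begin{aligned}
(\bigcirc\beta)|a&=\beta,\\
(\alpha\,\mathcal U\,\beta)|a&=\beta|a\vee(\alpha|a\wedge\alpha\,\mathcal U\,\beta),&
(\Diamond_I\beta)|a&=\beta|a\vee\Diamond_{I-1}\beta,\\
(\alpha\,\mathcal R\,\beta)|a&=\beta|a\wedge(\alpha|a\vee\alpha\,\mathcal R\,\beta),&
(\Box_I\beta)|a&=\beta|a\wedge\Box_{I-1}\beta .
\end{aligned}$$

In the right column, the first operand is omitted if $0\notin I$ and the second if $I-1=\emptyset$. Boolean constants are simplified away. Residuals extend to words letter by letter. The equivalent form $\bigvee_a(a\wedge\bigcirc(\gamma|a))$ of $\gamma$ plays the role of the terse normal form of [10]: it separates present choices and leaves the future unsplit.

**Lemma 1.** Let $v$ be a word.

(a) $v\sigma\models\gamma$ iff $\sigma\models\gamma|v$, and $\gamma|v$ is a combination of atoms of $\mathrm{Clo}(\gamma)$.

(b) If $\gamma\sqsubseteq\gamma'$, then every model of $\gamma$ satisfies $\gamma'$, and $\gamma|v\sqsubseteq\gamma'|v$.

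*Proof.* Item (a) follows from the expansion laws of the operators. For (b), the atoms true on a trace form an assignment, which gives the first claim. Inspection of the three interval rules shows that $\chi\preceq\chi'$ implies $\chi|a\sqsubseteq\chi'|a$. Hence $S_a=\{\chi: S\Vdash\chi|a\}$ is an assignment whenever $S$ is. Since $S\Vdash\gamma|a$ iff $S_a\Vdash\gamma$, the second claim follows. ∎

For a formula $\chi$ and a set $E$ of eventualities, let

$$S(\chi,E)=\mathrm{Clo}(\varphi)\setminus\bigcup\{\mathrm{Clo}(\eta):\eta\notin E\text{ is an eventuality contained in }\chi\}.$$

Membership in this set depends only on tags, so it is an assignment. It grants everything except what lies within an eventuality of $\chi$ outside $E$.

**Lemma 2.** Let $\chi$ be $\varphi$ or an atom, let $\rho$ be a trace, and let $S=S(\chi,E)$.

(a) Suppose the goal of every member of $E$ holds infinitely often in $\rho$. If $S\Vdash\chi|\rho^{<t}$ for infinitely many $t$, then $\rho\models\chi$.

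(b) Suppose $E$ contains every eventuality of $\chi$ whose goal holds somewhere in $\rho$. If $\rho\models\chi$, then $S\Vdash\chi|\rho^{<t}$ for all $t$.

*Proof.* (a) Say that a subformula $\theta$ of $\chi$ is *supported at* $l$ if $S\Vdash\theta|\rho^{l..t}$ for infinitely many $t$. We show by induction on $\theta$ that it then holds at $l$.

Constants and literals are immediate, and $\wedge,\vee$ follow by the pigeonhole principle. So do $\bigcirc\beta$, $\Box_I\beta$ and $\Diamond_I\beta$: for large $t$, their residual is a conjunction or disjunction of the formulas $\beta|\rho^{l+d..t}$, with $d$ in a fixed finite set.

If $\theta=\alpha\,\mathcal R\,\beta$ is supported at $l$, then $\beta$ is supported at $l$, and either $\alpha$ is supported at $l$ or $\theta$ is supported at $l+1$. Iterating this and using the induction hypothesis gives $\rho^l\models\theta$.

If $\theta=\alpha\,\mathcal U\,\beta\in E$, the same iteration shows that $\theta$ holds at $l$ or $\alpha$ holds at every position from $l$ on. In the second case $\theta$ also holds, because $\beta$ holds infinitely often.

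Finally, if $\theta$ is an eventuality outside $E$, then all atoms of $\theta|\rho^{l..t}$ are false in $S$. A combination that is true when all its atoms are false is valid. So $\rho^l\models\theta$ by Lemma 1(a).

(b) Call a subformula occurrence of $\chi$, and each of its variants, *exposed* if it is not strictly inside an eventuality of $\chi$ outside $E$. We show that if $\theta$ is exposed, $l\le t$ and $\rho^l\models\theta$, then $S\Vdash\theta|\rho^{l..t}$. The induction is on $t-l$ and then on $\theta$.

Such a $\theta$ is not an eventuality outside $E$, since those are false throughout $\rho$. Hence its immediate subformulas are exposed, and if $\theta$ is an atom, its tag places it in $S$. This settles the case $l=t$. For $l<t$, the expansion law of $\theta$ and the definition of its residual are the same positive combination of instances covered by the induction hypothesis. ∎

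### 3.3 Attempts and Obligations

For a goal $\beta$, the *attempts* at $\beta$ started during a word $v$ are collected in

$$\mathrm{Att}_\beta(v)=\bigvee\{\beta|y: y\text{ is a nonempty suffix of }v\}.$$

Thus $\sigma\models\mathrm{Att}_\beta(v)$ iff $\beta$ holds in $v\sigma$ at one of the first $|v|$ positions. Also $\mathrm{Att}_\beta(\varepsilon)=\mathsf F$, and

$$\mathrm{Att}_\beta(vv')\equiv\mathrm{Att}_\beta(v)|v'\vee\mathrm{Att}_\beta(v').\tag{1}$$

The *obligations* after a word are defined by recursion. We put $\mathrm{Ob}(\varepsilon)=\{\varphi\}$. The set $\mathrm{Ob}(wa)$ consists of the atoms from which the combinations $\chi|a$ are built, where $\chi$ ranges over $\mathrm{Ob}(w)$ and over the goals. By induction on $v$ we obtain:

**(O)** If $\chi\in\mathrm{Ob}(w)$, then $\chi|v$ is a positive combination of members of $\mathrm{Ob}(wv)$. Likewise, $\mathrm{Att}_\beta(v)$ is a positive combination of members of $\mathrm{Ob}(wv)\cap\mathrm{Clo}(\beta)$.

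## 4 Realizability Tableaux

### 4.1 The Loop Rule

Consider a word $uvz$ with $z$ nonempty. We want to send the node $uvz$ back to its ancestor $uv$. For a set $E$ of eventualities, define the *guarantee*

$$G(E)=\bigwedge\{\chi|v:\ \chi\in\mathrm{Ob}(u)\text{ and }S(\chi,E)\Vdash\chi|v\}.$$

It gains conjuncts as $E$ grows. Call $E$ *saturated* if it contains every eventuality $\alpha\,\mathcal U\,\beta$ with $G(E)\sqsubseteq\mathrm{Att}_\beta(z)$. By monotonicity there is a least saturated set $E^*$, obtained by iteration from $\emptyset$.

**Definition 2.** The triple $(u,v,z)$ is a *loop for* $\varphi$ if the following hold.

- **(L1)** $\chi|v\sqsubseteq\chi|vz$ for every $\chi\in\mathrm{Ob}(u)$.
- **(L2)** $\mathrm{Att}_\beta(y)\sqsubseteq\mathrm{Att}_\beta(yz)$ for every goal $\beta$ and every suffix $y$ of $v$.
- **(L3)** $G(E^*)\sqsubseteq\varphi|uv$.

We call $u$ the *stem*, and say that the word $uvz$ *closes a loop* for $\varphi$.

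Conditions (L1) and (L2) say that jumping back makes no obligation easier and invents no progress towards a goal. They protect the loops of other branches. Condition (L3) replaces the classical check of eventualities: obligations already secured may be used to fulfil eventualities during $z$, and these secure further obligations.

If $\varphi$ has no eventualities and $u=\varepsilon$, the definition reduces to $\varphi|v\sqsubseteq\varphi|vz$ and $\varphi|v\not\equiv\mathsf F$. This is subsumption by an earlier label.

**Lemma 3.** Let $(u,v,z)$ be a loop.

(a) If $u=u'u''$ and $\chi\in\mathrm{Ob}(u')$, then $\chi|u''v\sqsubseteq\chi|u''vz$.

(b) The subsumption in (L2) holds for every suffix $y$ of $uv$.

*Proof.* By (O), $\chi|u''$ is a positive combination of members of $\mathrm{Ob}(u)$, so (L1) gives (a). For (b), let $y=y'v$ with $y'$ a suffix of $u$. In the same way, $\mathrm{Att}_\beta(y')|v\sqsubseteq\mathrm{Att}_\beta(y')|vz$. Combine this with (L2) for $v$, using (1). ∎

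### 4.2 A Tableau Algorithm

**Definition 3.** A *tableau* for $\varphi$ is a finite tree with root $\varepsilon$, in which a word $w$ is labelled by $\varphi|w$. It is built with three rules.

- **Expansion.** A word $w$ receives an AND-successor $(w,a_e)$ for each $a_e$. The node $(w,a_e)$ receives an OR-successor $w(a_e+a_s)$ for each $a_s$.
- **Success.** A leaf that closes a loop for $\varphi$ may be marked *successful*, with that loop.
- **Failure.** A leaf that closes a loop for $\widetilde\varphi$ may be marked *failed*, with that loop.

A tableau is *completed* if each leaf has exactly one mark. A *bunch* is a subtree that contains the root and keeps all AND-successors and one OR-successor, down to the leaves. It is *successful* if all its leaves are. A completed tableau is *open* if it has a successful bunch, and *closed* otherwise.

The *machine of* a successful bunch has as states the words of the bunch that are not leaves. It follows the edges of the bunch, and moves to $uv$ on reaching a leaf marked with $(u,v,z)$.

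Marking leaves as early as possible gives the following algorithm, which stores only the current branch.

> **Tab**($w$):
> if $w$ closes a loop for $\varphi$, return *true*;
> if $w$ closes a loop for $\widetilde\varphi$, return *false*;
> otherwise return $\bigwedge_{a_e}\bigvee_{a_s}$ **Tab**($w(a_e+a_s)$).

## 5 Examples

**Example 1.** Write $\varphi_1=H\wedge(B\vee D)$, where

$$H=\Box(s\to e),\quad A=\Box\neg e,\quad B=\Diamond A,\quad C=\Diamond s,\quad D=\Box C.$$

Let the system copy $e$, so that the letters are $1=\{e,s\}$ and $0=\emptyset$. After a letter $1$ the label is $\varphi_1$, and after a letter $0$ it is $H\wedge(A\vee B\vee(C\wedge D))$, up to $\equiv$.

For $z\in\{1,01,001\}$ the triple $(\varepsilon,\varepsilon,z)$ is a loop. Indeed $\varphi_1|z\equiv\varphi_1$, and $G(\emptyset)=\varphi_1$ because $H,D\in S(\varphi_1,\emptyset)$.

The remaining branch closes the loop $(0,0,0)$. Here $\mathrm{Ob}(0)=\{H,A,B,C,D\}$, and (L1) and (L2) hold with $\equiv$. Neither $H$ nor $A$ contains an eventuality, so $G(\emptyset)\sqsubseteq H\wedge A\sqsubseteq\varphi_1|00$.

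We obtain a successful bunch with four leaves. Different leaves rely on different disjuncts of $\varphi_1$.

**Example 2.** Let $N\ge4$ and $D=\Box(e\to\Diamond\Box_{[0,N]}s)$. Write $P_m=\Box_{[0,m]}s$ and $C=\Diamond P_N$. Let the system always play $s$, so that the letters are $1=\{e,s\}$ and $0=\{s\}$. For $1\le|y|\le N$,

$$\mathrm{Att}_{P_N}(y)\equiv P_{N-|y|},\qquad C|y\equiv P_{N-|y|}\vee C .$$

After any first letter $a$, the obligations are $D$, $P_{N-1}$ and possibly $C$.

The triples $(a,\varepsilon,0)$ and $(a,1,z)$ with $|z|=2$ are loops. Conditions (L1) and (L2) follow from $P_m\sqsubseteq P_{m-1}$. In both cases $P_{N-1}|v$ is a conjunct of $G(\emptyset)$ and is equivalent to $\mathrm{Att}_{P_N}(z)$. Hence $C\in E^*$, every obligation contributes to $G(E^*)$, and (L3) follows.

This bunch has depth four for every $N$, although a witness for $C$ takes $N+1$ steps. Subsumption is essential here. On the input $e,\neg e,\neg e,\dots$, every correct system passes through the $N$ inequivalent residuals $D\wedge(P_{N-r}\vee C)$, $1\le r\le N$. A deterministic automaton, or a tableau that identifies only equivalent labels, needs at least $N$ states.

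## 6 Correctness

### 6.1 Soundness

The central fact is that loops can be combined arbitrarily.

**Proposition 1.** Let $L$ be a finite set of loops for $\varphi$, let $\sigma$ be a trace, and let $p_0=\varepsilon,p_1,p_2,\dots$ be words. Suppose that for each $t$, either

- $p_{t+1}=p_t\sigma_t$, or
- $p_t\sigma_t=uvz$ and $p_{t+1}=uv$ for some $(u,v,z)\in L$, which we say is *used at time* $t+1$.

If the second case occurs infinitely often, then $\sigma\models\varphi$.

*Proof.* Among the loops used infinitely often, choose $(u,v,z)$ with a shortest stem. Let $t_0<t_1<\cdots$ be times at which it is used, with $t_0$ so large that every loop used later is used infinitely often. Then $p_{t_r}=uv$ for all $r$. By induction on $t\ge t_0$ and the minimality of $|u|$, the word $u$ is a prefix of $p_t$ and of the stem of every loop used after $t_0$.

We establish three invariants, for all $r$, all $\chi\in\mathrm{Ob}(u)$ and all goals $\beta$:

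$$\varphi|p_t\sqsubseteq\varphi|\sigma^{<t}\qquad(t\ge0),\tag{2}$$

$$\chi|p_t^{|u|}\sqsubseteq\chi|v\sigma^{t_r..t}\qquad(t\ge t_r),\tag{3}$$

$$\mathrm{Att}_\beta(p_t^{|uv|})\sqsubseteq\mathrm{Att}_\beta(\sigma^{t_r..t})\qquad(t\ge t_r).\tag{4}$$

Each holds with equality at its initial time. Split a step into appending $\sigma_t$, which changes both sides, and possibly cutting $u'v'z'$ to $u'v'$, which changes only the left side.

Appending preserves (2) and (3) by Lemma 1(b). It preserves (4) by Lemma 1(b) and (1), unless $|p_t|<|uv|$, in which case the left side remains $\mathsf F$.

Cutting preserves (2) and (3) by Lemma 3(a), applied to the prefixes $\varepsilon$ and $u$ of the stem $u'$. In (4), if $|u'v'|\le|uv|$, the left side becomes $\mathsf F$. Otherwise it changes from $\mathrm{Att}_\beta(yz')$ to $\mathrm{Att}_\beta(y)$ for a suffix $y$ of $u'v'$, and Lemma 3(b) applies.

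Now take (3) at time $t_{r'}$, and take (4) just before the cut at time $t_{r+1}$. We get

$$\chi|v\sqsubseteq\chi|v\sigma^{t_r..t_{r'}}\quad(r'\ge r),\qquad\qquad \mathrm{Att}_\beta(z)\sqsubseteq\mathrm{Att}_\beta(\sigma^{t_r..t_{r+1}}).\tag{5}$$

Let $E$ be the set of eventualities whose goals hold infinitely often in $\sigma$. We claim that $\sigma^{t_r}\models G(E)$ for every $r$. Let $\chi|v$ be a conjunct of $G(E)$, so that $S(\chi,E)\Vdash\chi|v$. By (5), $S(\chi,E)\Vdash\chi|v\sigma^{t_r..t_{r'}}$ for all $r'\ge r$. Lemma 2(a) gives $v\sigma^{t_r}\models\chi$, that is, $\sigma^{t_r}\models\chi|v$.

Next, $E$ is saturated. Suppose $G(E)\sqsubseteq\mathrm{Att}_\beta(z)$. By the claim and (5), $\sigma^{t_{r+1}}\models\mathrm{Att}_\beta(\sigma^{t_r..t_{r+1}})$ for every $r$. So $\beta$ holds somewhere in each interval $[t_r,t_{r+1})$.

Hence $E^*\subseteq E$. By (L3) and (2),

$$G(E)\sqsubseteq G(E^*)\sqsubseteq\varphi|uv\sqsubseteq\varphi|\sigma^{<t_0}.$$

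Since $\sigma^{t_0}\models G(E)$, Lemma 1 yields $\sigma\models\varphi$. ∎

Invariant (2) also shows that a branch may safely be stopped when its label is $\mathsf T$, or dually $\mathsf F$.

### 6.2 Termination and Completeness

We first give a sufficient condition for a loop.

**Lemma 4.** Let $y$ be a suffix of $u$, let $z$ be nonempty, and let $\rho$ be a trace beginning with $v$ such that $u\rho\models\varphi$. Suppose that (L1) holds and that, for every goal $\beta$:

(i) if $\beta$ holds somewhere in $\rho$, then $\rho\models\mathrm{Att}_\beta(y)$;

(ii) $\mathrm{Att}_\beta(yv)\sqsubseteq\mathrm{Att}_\beta(z)$.

Then $(u,v,z)$ is a loop for $\varphi$.

*Proof.* For a suffix $y'$ of $v$, (1) and (ii) give

$$\mathrm{Att}_\beta(y')\sqsubseteq\mathrm{Att}_\beta(yv)\sqsubseteq\mathrm{Att}_\beta(z)\sqsubseteq\mathrm{Att}_\beta(y'z).$$

This is (L2).

Let $\Delta=\{\chi\in\mathrm{Ob}(u):\rho\models\chi\}$. Call an eventuality *live* if its goal holds somewhere in $\rho$. By Lemma 2(b), if $\chi\in\Delta$ and all live eventualities of $\chi$ are in $E^*$, then $\chi|v$ is a conjunct of $G(E^*)$.

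We show by induction on its size that every live eventuality $\alpha\,\mathcal U\,\beta$ is in $E^*$. By (i) and (O),

$$\bigwedge(\Delta\cap\mathrm{Clo}(\beta))\sqsubseteq\mathrm{Att}_\beta(y).$$

The members of $\mathrm{Clo}(\beta)$ contain only smaller eventualities. So, by the induction hypothesis, $\chi|v$ is a conjunct of $G(E^*)$ for each $\chi\in\Delta\cap\mathrm{Clo}(\beta)$. Therefore

$$G(E^*)\sqsubseteq\mathrm{Att}_\beta(y)|v\sqsubseteq\mathrm{Att}_\beta(yv)\sqsubseteq\mathrm{Att}_\beta(z),$$

and saturation gives $\alpha\,\mathcal U\,\beta\in E^*$.

It follows that $\chi|v$ is a conjunct of $G(E^*)$ for all $\chi\in\Delta$. As $\rho\models\varphi|u$, (O) gives $\bigwedge\Delta\sqsubseteq\varphi|u$. Taking residuals by $v$ proves (L3). ∎

We use the following instance of [12, Theorem 1], for the monoid of partial maps on $M$ points. *Every sequence of $(3(M+1)^{4M})^{M+1}$ such maps has three consecutive nonempty factors whose products are one and the same idempotent.*

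**Proposition 2.** Let $n$ be the length of $\varphi$ with bounds written in unary. There is a number $B=2^{2^{O(n)}}$ such that every word of length $B$ has a prefix that closes a loop for $\varphi$ or for $\widetilde\varphi$.

*Proof.* Let a word $w$ act on pairs of an assignment $S$ and a set $Q$ of goals by

$$h_w(S,Q)=\big(\{\chi:S\Vdash\chi|w\},\ Q\cup\{\beta:S\Vdash\mathrm{Att}_\beta(w)\}\big).$$

By Lemma 1 and (1), this is well defined and $h_{ww'}=h_w\circ h_{w'}$. If $h_w=h_{w'}$, then $w$ and $w'$ have equivalent residuals and equivalent attempts.

Let words act on the disjoint union of these pairs for $\varphi$ and for $\widetilde\varphi$. This set has $M\le2^{2n+1}$ points. Take $B=(3(M+1)^{4M})^{M+1}$. A word of length $B$ then has a prefix $u_0yvz$, with $y,v,z$ nonempty, such that

$$h_y=h_v=h_z=h_{yv}=h_{vz}.$$

Put $u=u_0y$ and $\rho=v^\omega$. The trace $u\rho$ satisfies $\varphi$ or $\widetilde\varphi$, and we apply Lemma 4 to whichever it satisfies. Condition (L1) follows from $h_v=h_{vz}$, and (ii) from $h_{yv}=h_z$. A goal $\beta$ that holds somewhere in $v^\omega$ holds in the first period. Thus $\rho\models\mathrm{Att}_\beta(v)\equiv\mathrm{Att}_\beta(y)$, which is (i). ∎

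**Theorem 1.** Let $\varphi$ be any specification, of length $n$ with bounds in unary.

(a) The call **Tab**($\varepsilon$) terminates, and its branches have length at most $2^{2^{O(n)}}$.

(b) The machine of every successful bunch realizes $\varphi$. Every closed tableau yields a finite-state winning strategy for the environment.

(c) A completed tableau for $\varphi$ is open if and only if $\varphi$ is realizable. In particular, **Tab** decides realizability.

*Proof.* Item (a) is Proposition 2.

For (b), let $\sigma$ be a trace of the machine and let $p_t$ be its state after $t$ rounds. The bunch is finite, so back edges are taken infinitely often. Proposition 1 gives $\sigma\models\varphi$.

If a completed tableau is closed, induction on the tree gives a subtree that keeps one AND-successor and all OR-successors and has only failed leaves. With its back edges, this is a strategy for the environment. By Proposition 1 for $\widetilde\varphi$, all its traces violate $\varphi$.

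Item (c) follows from (b), since the two players cannot both have winning strategies. ∎

## 7 The Size of Tableaux

### 7.1 Testing a Branch

**Proposition 3.** Deciding whether $w$ closes a loop for $\varphi$ is in coNP, with bounds written in binary. Consequently, for each $d$ one can build, in time polynomial in $d$ and $|\varphi|$, a quantified Boolean formula that is true iff $\varphi$ has a successful bunch of depth at most $d$.

*Proof.* Only variants shifted by at most $|w|$ occur in the test, so polynomially many atoms are involved. Since $\preceq$ is transitive, it suffices to specify assignments on these atoms. The obligations are computable in polynomial time. Residuals and attempts have circuits of polynomial size, with one layer per letter. Hence so does $G(E)$ for any given $E$.

A certificate that $(u,v,z)$ is not a loop takes one of two forms.

- An assignment refuting an instance of (L1) or (L2).
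- A set $E$, an assignment refuting $G(E)\sqsubseteq\varphi|uv$, and, for each eventuality $\alpha\,\mathcal U\,\beta\notin E$, an assignment refuting $G(E)\sqsubseteq\mathrm{Att}_\beta(z)$.

In the second case $E$ is saturated, so $G(E)\sqsubseteq G(E^*)$ and (L3) fails. Conversely, if (L3) fails, then $E=E^*$ has such a certificate. There are $O(|w|^2)$ factorizations to refute, which proves the first claim.

The quantified formula alternates $\forall a_e\exists a_s$ for $d$ rounds. It ends with a universal block expressing the coNP property that some prefix of the play closes a loop. ∎

By Theorem 1, increasing $d$ for $\varphi$, and dually for the environment and $\widetilde\varphi$, is a complete decision procedure.

### 7.2 Large Bounds

Example 2 is an instance of a general fact.

**Theorem 2.** Let $\varphi(N)$ be a specification in negation normal form in which the parameter $N$ occurs only in operators $\Box_{[0,N]}$, nested arbitrarily with the other operators. Let $\varphi(\infty)$ be obtained by replacing these operators with $\Box$. The following are equivalent.

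(a) For some $m$, infinitely many $\varphi(N)$ are realized by machines with at most $m$ states.

(b) $\varphi(\infty)$ is realizable.

(c) One finite bunch, with fixed loops, is successful for $\varphi(N)$ for all sufficiently large $N$.

*Proof.* (c)⇒(a) follows from Theorem 1(b).

(a)⇒(b). A single machine realizes $\varphi(N)$ for infinitely many $N$. If it violated $\varphi(\infty)$, it would do so on a trace of the form $uv^\omega$ [19]. On that trace $\varphi(N)$ and $\varphi(\infty)$ agree whenever $N\ge|uv|$, a contradiction.

(b)⇒(c). Introduce atoms $\Box^d\beta$, where $d\in\mathbb N$ is an *age*. They all mean $\Box\beta$ and count as variants of each other, with

$$(\Box^d\beta)|a=\beta|a\wedge\Box^{d+1}\beta,\qquad\Box^d\beta\preceq\Box^{d'}\beta\ \text{ for }d\le d'.$$

Let $\varphi_*$ be $\varphi(N)$ with $\Box^0$ in place of $\Box_{[0,N]}$. Its closure is infinite, but Lemmas 1, 2(b) and 4 do not use finiteness and remain valid. We first show that every model $\sigma$ of $\varphi_*$ has a prefix that closes a loop.

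A *term* is a finite conjunction of atoms. Up to $\equiv$, it is determined by its ordinary atoms and by the least age present in each of finitely many families. By Dickson's lemma, terms are well-quasi-ordered by $\sqsubseteq$. Combinations are finite disjunctions of terms, so they are also well-quasi-ordered, by Higman's lemma [11]. Thus every infinite sequence of combinations has an infinite nondecreasing subsequence.

By diagonalization there is an infinite $H\subseteq\mathbb N$ along which each of the countably many sequences

$$\big(\chi|\sigma^{i..t}\big)_t\quad(\chi\in\mathrm{Ob}(\sigma^{<i})),\qquad\qquad\big(\mathrm{Att}_\beta(\sigma^{i..t})\big)_t$$

is eventually nondecreasing. Let $J_\beta(i)$ be the set of terms that subsume $\mathrm{Att}_\beta(\sigma^{i..t})$ for all large $t\in H$. These sets are downward closed, and by (1) they shrink as $i$ grows. In a well-quasi-order such a chain stabilizes.

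Now choose four positions in turn.

1. Choose $c$ such that every $J_\beta$ is constant from $c$ on, and every goal that holds at or after $c$ holds infinitely often.
2. Choose $i>c$ such that each of those goals holds somewhere in $[c,i)$.
3. Choose $j\ge i$ in $H$ such that the sequences for $\mathrm{Ob}(\sigma^{<i})$ and the sequences $\mathrm{Att}_\beta(\sigma^{c..t})$ are nondecreasing along $H$ from $j$ on.
4. The finitely many terms of $\mathrm{Att}_\beta(\sigma^{c..j})$ then lie in $J_\beta(c)=J_\beta(j)$. So we can choose $k>j$ in $H$ with $\mathrm{Att}_\beta(\sigma^{c..j})\sqsubseteq\mathrm{Att}_\beta(\sigma^{j..k})$ for all $\beta$.

Lemma 4, with $y=\sigma^{c..i}$ and $\rho=\sigma^i$, shows that $(\sigma^{<i},\sigma^{i..j},\sigma^{j..k})$ is a loop.

Take a winning strategy for $\varphi(\infty)$ and cut each of its plays at the first prefix that closes a loop for $\varphi_*$. By König's lemma the result is a finite bunch, of some depth $d_0$.

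Let $N>d_0$. The substitution $\Box^d\mapsto\Box_{[0,N-d]}$, for $d\le d_0$, commutes with all residuals computed in the bunch and preserves tags and $\preceq$. It therefore maps obligations, attempts and guarantees to those of $\varphi(N)$, and preserves subsumption. The set $E^*$ can only grow. So each loop of the bunch is a loop for $\varphi(N)$. ∎

The restriction on $N$ cannot simply be dropped. A one-state machine realizes $\Diamond_{[0,N]}e\vee\Box s$, but on the input $(\neg e)^\omega$ condition (L1) fails during the first $N$ steps.

### 7.3 A Matching Lower Bound

By Theorem 1(a), the tableau explored by **Tab** has at most triply exponential size. Call a machine *tree-shaped* if its states form a tree rooted at the initial state, and each transition leads to a child, to an ancestor or to the same state. Machines of bunches are tree-shaped.

**Theorem 3.** There are realizable LTL formulas $\psi_n$ of length $O(n)$, without bounded operators, such that every tree-shaped machine realizing $\psi_n$ has depth at least $2^{2^n}-1$ and at least $2^{2^{2^n-1}}$ states.

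*Proof.* We specify a memory of $2^n$ bits, initially zero. The environment controls an address $x_1,\dots,x_n$, a bit $b$ and a flag $q$. A round without $q$ writes $b$ to the address. A round with $q$ queries the address, and the system answers with $s$. Put

$$\mathrm{At}(\theta)=\neg q\,\mathcal U\,(q\wedge\theta),\qquad \mu=\bigwedge_{i}\big((x_i\wedge\mathrm{At}(x_i))\vee(\neg x_i\wedge\mathrm{At}(\neg x_i))\big).$$

So $\mu$ says that the current address is that of the next query. Let $\psi_n$ be

$$\big((\neg\mu\,\mathcal U\,q)\to\mathrm{At}(\neg s)\big)\ \wedge\ \Box\big((\neg q\wedge\mu\wedge\bigcirc(\neg\mu\,\mathcal U\,q))\to(b\leftrightarrow\mathrm{At}(s))\big).$$

Its negation normal form has length $O(n)$, and a machine that stores the memory realizes it. Any correct machine must answer the first query with the content of the queried cell. Hence two sequences of writes that lead to the same state produce the same memory content.

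Consider a sequence of writes along which all contents, including the initial one, are distinct. No state repeats, so a tree-shaped machine moves to a child at every step. The last state then determines all earlier states, and therefore the whole sequence of contents.

Run through a Gray code on the first $2^n-1$ cells. At each of its $2^{2^n-1}$ code words, choose freely whether to flip the last cell. This gives $2^{2^{2^n-1}}$ different sequences of distinct contents, and they end in different states. The sequence that always flips has $2^{2^n}-1$ steps. ∎

## 8 Conclusions

The realizability tableaux of [10] extend to all of LTL while remaining tree-shaped, one-pass and based on subsumption. The extension rests on Proposition 1: loops that pass a test on their own branch can be combined in any way without violating the specification. For the class of Theorem 2, the size of a proof depends on the bound only when the size of a correct system must.

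Two questions remain. By Theorem 3, reaching the optimal doubly exponential time requires sharing between branches, and it would be useful to know how much sharing is compatible with a single pass. It also remains to find rules that discard irrelevant deadlines, so that operators $\Diamond_{[0,N]}$ need not be unfolded. We have not implemented the method and make no claim about its practical performance.

## References

1. B. Aminof, S. Rubin. First-cycle games. *Information and Computation* 254, 2017.
2. F. Bacchus, F. Kabanza. Using temporal logics to express search control knowledge for planning. *Artificial Intelligence* 116, 2000.
3. A. David. Deciding ATL\* satisfiability by tableaux. CADE 2015.
4. J. Esparza, J. Křetínský, S. Sickert. A unified translation of linear temporal logic to ω-automata. *Journal of the ACM* 67(6), 2020.
5. P. Faymonville, B. Finkbeiner, M. N. Rabe, L. Tentrup. Encodings of bounded synthesis. TACAS 2017.
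6. J. Fearnley, M. Zimmermann. Playing Muller games in a hurry. GandALF 2010. arXiv:1006.1410.
7. E. Filiot, N. Jin, J.-F. Raskin. An antichain algorithm for LTL realizability. CAV 2009.
8. J. Gaintzarain, M. Hermo, P. Lucio, M. Navarro, F. Orejas. Dual systems of tableaux and sequents for PLTL. *Journal of Logic and Algebraic Programming* 78, 2009.
9. P. Heim, R. Dimitrova. Taming large bounds in synthesis from bounded-liveness specifications. TACAS 2023. arXiv:2301.10032.
10. M. Hermo, P. Lucio, C. Sánchez. A tableau method for the realizability and synthesis of reactive safety specifications. arXiv:2206.01492, 2022.
11. G. Higman. Ordering by divisibility in abstract algebras. *Proceedings of the London Mathematical Society* (3) 2, 1952.
12. I. Jecker. A Ramsey theorem for finite monoids. STACS 2021. arXiv:2101.05895.
13. N. Jungteerapanich. A tableau system for the modal μ-calculus. TABLEAUX 2009.
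14. O. Kupferman, M. Y. Vardi. Safraless decision procedures. FOCS 2005.
15. A. Pnueli, R. Rosner. On the synthesis of a reactive module. POPL 1989.
16. M. Reynolds. A new rule for LTL tableaux. GandALF 2016. arXiv:1609.04102.
17. S. Schewe, B. Finkbeiner. Bounded synthesis. ATVA 2007.
18. S. Schwendimann. A new one-pass tableau calculus for PLTL. TABLEAUX 1998.
19. M. Y. Vardi, P. Wolper. An automata-theoretic approach to automatic program verification. LICS 1986.
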